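# Retrieval Expressivity In Sum-of-Pairs Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive models are trained as density estimators, but are mostly used to select the best-scoring item from a gallery. Stuart and Wolf (2026) showed that sum-of-pairs CLIP fails as a density estimator, using data that are dependent but pairwise independent. We ask how well the same architecture can *retrieve* on such data. For three modalities and large galleries the answer is three quarters. For every pairwise independent distribution, and all encoders, latent dimensions and temperatures, top-1 accuracy is at most $3/4+p_{\max}^2/4$, where $p_{\max}$ is the largest probability of a single target. Accuracy $3/4$ is attainable for every gallery size, although the best density fit performs at chance. The bound is stable under pairwise dependence, and follows from a comparison principle for optimal transport. For $m$ modalities, any $m-1$ of which are independent, the best accuracy for a continuous target lies between the volumes of two consecutive central sections of the cube. It is therefore asymptotic to $\sqrt{6/(\pi m)}$.

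## 1 Introduction

An architecture that cannot approximate a conditional distribution may still locate its mode. Limits on density approximation therefore leave open what the architecture can do at inference time. This paper determines the retrieval capacity of sum-of-pairs CLIP on data for which its density model learns nothing. Subsection 1.1 reviews earlier work, Subsection 1.2 lists the results, and Subsection 1.3 fixes notation.

| Modalities | Target distribution | Best top-1 accuracy |
|---|---|---|
| $m=3$ | uniform on $n$ labels | $\lceil 3n^2/4\rceil/n^2$ |
| $m=3$ | two labels, probabilities $\pi,1-\pi$ | $1-\pi(1-\pi)$ |
| $m=3$ | any finite distribution | between $3/4$ and $3/4+p_{\max}^2/4$ |
| $m=3$ | non-atomic | $3/4$ |
| $m\to\infty$ | non-atomic | $(1+o(1))\sqrt{6/(\pi m)}$ |

*Table 1: Supremum of the accuracy over all sum-of-pairs models and all data in which any $m-1$ modalities are independent. In the second row, $\pi$ denotes a label probability.*

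### 1.1 Background and Literature Review

**Sum-of-Pairs CLIP.** CLIP (Radford et al., 2021) is commonly extended beyond two modalities by adding pairwise similarities (Guzhov et al., 2022). Stuart and Wolf (2026) analyze this extension in the population framework of Baptista et al. (2025). Their Theorem 5.1 gives a pairwise independent law whose conditional $x_3\mid x_{-3}$ it cannot approximate in KL divergence. They then show that a Hadamard-product score is universal. We keep their architecture, their kind of counterexample and this conditional, and replace the divergence by top-1 accuracy.

**Synergistic Benchmarks.** Saporta et al. (2024) report that trained pairwise CLIP is at chance on XOR. Zhang et al. (2026, Appendix A) point out that chance is not a ceiling for the architecture. On one-bit XOR an additive rule gets three of the four inputs right, and linear inseparability (Minsky and Papert, 1969) excludes the fourth.

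**Special Cases Known in Other Terms.** Suppose that the data are uniform on the entries of a Latin square of order $n$. The cells that an additive score gets wrong determine the square, since a different completion would have both the same and a strictly smaller total score. Bean (2026) recently proved that every such defining set has at least $\lfloor n^2/4\rfloor$ cells. This gives our bound for Latin squares. The number $\lceil3n^2/4\rceil$ is also the border subrank of matrix multiplication (Strassen, 1987; Kopparty et al., 2020), and our extremal examples use Strassen's quadratic weight. Similarly, the defining-set bound of Cavenagh (2013) covers balanced square tables with two labels.

**Tools.** We use the $c$-transform of optimal transport (Villani, 2009), the lattice argument of Topkis (1978), and the chain decomposition of de Bruijn et al. (1951). Continuous Sperner theorems related to our Lemma A.2 appear in Engel (1986) and Engel et al. (2020).

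**Relationship to Existing Literature.** The combinatorial results above concern deterministic, uniformly weighted tables. For more than two labels they require each label to occur exactly once in each row and column. We know of no earlier bound for general distributions, where queries may be far richer than labels and labels may be noisy or unbalanced. Our question is: *how accurately can pairwise scores retrieve a target about which no pair of modalities carries any information?*

### 1.2 Contribution and Paper Organization

**(C1)** *Retrieval can succeed where density estimation fails* (Section 2). A two-dimensional score retrieves modular sums with an accuracy that does not decay with the gallery size.

**(C2)** *A sharp ceiling for $m=3$* (Section 3). We bound the accuracy of every sum-of-pairs model on every distribution, in terms of the target marginal and the pairwise dependence.

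**(C3)** *Sharp asymptotics for $m>3$* (Section 4). We identify the rate and leading constant with which the ceiling falls, for both full and sampled galleries.

Complete proofs are in Appendix A.

### 1.3 Notation

There are $m\ge3$ modalities, and $k=m-1$. We call $x=(x_1,\dots,x_k)$ the *query* and $z=x_m$ the *target*. For their joint law $\mu$, the marginals on coordinate $i$, on coordinates $i,j$, and on all coordinates but $i$ are $\mu_i$, $\mu_{ij}$ and $\mu_{-i}$. We set $\mu_{\mathsf P}=\bigotimes_i\mu_i$, $p=\mu_m$ and $p_{\max}=\sup_zp(\{z\})$. Total variation is $\mathsf{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$, and
$$\delta_{ij}=\mathsf{TV}(\mu_{ij},\mu_i\otimes\mu_j).$$

Let $\chi_L$ be the indicator of $[-L/2,L/2]$, and let $c_m=\chi_1^{*m}(0)$ be the central density of a sum of $m$ independent uniform variables. Equivalently, $\sqrt m\,c_m$ is the volume of the central section of the unit $m$-cube orthogonal to its diagonal. We have $c_2=1$, $c_3=3/4$, $c_4=2/3$ and $c_5=115/192$. The local central limit theorem gives $c_m\sim\sqrt{6/(\pi m)}$.

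## 2 Probabilistic Formulation

Subsection 2.1 defines the scores, the data and the accuracy. Subsection 2.2 shows that density approximation does not determine the accuracy.

### 2.1 Problem Formulation

**Assumption 2.1 (Setting).** Each $\mathcal X_i$ is a compact subset of a Euclidean space, possibly finite, and $\mu$ is a Borel probability measure on $\prod_{i=1}^m\mathcal X_i$. No density is required. ◆

In the sum-of-pairs tilting $\Phi=\sum_{i<j}\langle\bar g_i(x_i),\bar g_j(x_j)\rangle/\tau$, only the terms containing $z$ affect the ranking of targets. This leads to the following class.

**Definition 2.2 (Additive Score).** An *additive score* is a function $s(x,z)=\sum_{i=1}^kf_i(x_i,z)$ with continuous $f_i$. It has *latent dimension* $d$ if $f_i(x_i,z)=\langle g_i(x_i),g_m(z)\rangle$ for continuous maps $g_1,\dots,g_m$ into $\mathbb R^d$. ◆

Every sum-of-pairs model with continuous encoders gives such a score. Conversely, a score of latent dimension $d$ is realized by normalized encoders in dimension $d+2$. As in Stuart and Wolf (2026, Theorem 4.2), one shrinks the encoders, pads the queries in one new coordinate and the target in another, and adjusts $\tau$.

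**Definition 2.3 (Accuracy).** Let $R_z=\{x:s(x,z)>s(x,w)\text{ for all }w\neq z\}$. The *top-1 accuracy* is
$$\mathsf{Acc}(\mu,s)=\mu\{(x,z):x\in R_z\}.$$
The *sampled accuracy* $\mathsf{Acc}_N(\mu,s)$ is the probability that the true target strictly outscores $N-1$ independent draws from $p$. ◆

The first event is Borel, because its complement is $\sigma$-compact.

**Definition 2.4 (Pure Synergy).** The law $\mu$ is *purely synergistic* if $\mu_{-i}=\bigotimes_{j\ne i}\mu_j$ for every $i$. For $m=3$ this is pairwise independence. ◆

### 2.2 Density Estimation versus Retrieval

Let $\mu^\Phi\propto e^\Phi\mu_{\mathsf P}$. If $\mu$ is pairwise independent and $\Phi$ is a sum of pairs, then $\Phi$ has the same mean under $\mu$ and $\mu_{\mathsf P}$. Hence
$$\mathsf{KL}(\mu\,\|\,\mu^\Phi)=\mathsf{KL}(\mu\,\|\,\mu_{\mathsf P})+\mathsf{KL}(\mu_{\mathsf P}\,\|\,\mu^\Phi).$$
This is the mechanism behind the counterexample of Stuart and Wolf: the best model ignores the query. However, letting $\tau\to\infty$ sends the last term to zero without changing any ranking. Every attainable accuracy is thus attained by models that are nearly optimal in KL divergence.

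**Proposition 2.5 (Retrieval of Modular Sums).** *Let $p$ be any distribution on a finite set, or the uniform distribution on $[-\frac12,\frac12]$. There are a purely synergistic $\mu$ with target marginal $p$ and a score $s$ of latent dimension two such that $\mathsf{Acc}(\mu,s)\ge c_m$.*

*Proof.* Let $x_1,\dots,x_k$ be independent and uniform on $[-\frac12,\frac12]$. Let $\Sigma$ be their sum, and let $V\in[-\frac12,\frac12)$ be $\Sigma$ modulo one. Given any $k-1$ of the queries, $V$ is uniform. So the law is purely synergistic whenever $z$ is a function of $V$. Moreover $V=\Sigma$ with probability $\mathbb P(|\Sigma|<\frac12)=c_m$.

In the continuous case take $z=V$ and $s(x,z)=z\Sigma-z^2/2$. Its unique maximizer is $\Sigma$ when $|\Sigma|<\frac12$.

In the finite case discard labels of probability zero, and cut $[-\frac12,\frac12]$ at $\theta_1<\dots<\theta_{n-1}$ into intervals whose lengths are the label probabilities. Let $z$ be the index of the interval containing $V$, and take $s(x,z)=\sum_{j<z}(\Sigma-\theta_j)$. If $\Sigma$ is interior to an interval, the index of that interval is the unique maximizer.

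Both scores have latent dimension two, with query encoders $g_i(x_i)=(x_i,1/k)$. ∎

## 3 Retrieval $m=3$

For three modalities, Proposition 2.5 gives accuracy $3/4$. We now show that richer data and larger encoders can improve on this only through the atoms of $p$.

**Theorem 3.1 (Three-Quarters Ceiling).** *Let $m=3$. For every $\mu$, every additive score $s$ and every Borel set $S\subseteq\mathcal X_3$,*
$$\mathsf{Acc}(\mu,s)\le1-p(S)\bigl(1-p(S)\bigr)+\delta_{12}+\tfrac12(\delta_{13}+\delta_{23}).\tag{Ceiling}$$
*In particular, if $\mu$ is pairwise independent, then $\mathsf{Acc}(\mu,s)\le\frac34+\frac14p_{\max}^2$.*

*Proof.* (Sketch; see Appendix A.2.) Let $T$ be the complement of $S$. We bound the indicator of success by three functions, each omitting one modality. They come from a transport problem in which the values of $x_2$ choose between the targets in $T$ and an outside option. Taking a single $z\in S$ as the outside option gives a function of $(x_2,z)$ with mean $p(S)^2$ under $\mu_{\mathsf P}$. Taking the best target in $S$, given $x_1$, gives functions of $(x_1,x_2)$ and $(x_1,z)$ whose means sum to at most $p(T)$. A comparison principle between the two problems shows that these functions cover every success. ∎

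On a finite gallery the bound also holds with uniformly random tie-breaking. A fixed priority order is the limit of small perturbations of $f_1$, and one then averages over orders.

**Theorem 3.2 (Sharpness).** *For a finite distribution $p$, let $A(p)$ be the supremum of $\mathsf{Acc}(\mu,s)$ over additive scores and pairwise independent laws of three modalities with target marginal $p$. Then*
$$\tfrac34\le A(p)\le1-\max_Sp(S)\bigl(1-p(S)\bigr).$$
*The upper bound is attained if $p$ is uniform, has two atoms, or gives some set probability $\frac12$. For non-atomic targets the supremum is $\frac34$. Finally, every accuracy in $[\frac34,1]$ occurs with equality in (Ceiling), with $\delta_{12}=0$ and $p(S)=\frac12$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.3 (The Maximizer of a Sum Reveals a Summand).** Let $X,Y$ be independent bounded random vectors in $\mathbb R^n$, and suppose that $X+Y$ almost surely has a unique largest coordinate $Z$. Apply (Ceiling) to $s(X,Y,z)=X_z+Y_z$, which has accuracy one. This gives
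$$\mathsf{TV}(\mu_{XZ},\mu_X\otimes\mu_Z)+\mathsf{TV}(\mu_{YZ},\mu_Y\otimes\mu_Z)\ge\tfrac12(1-p_{\max}^2),$$
whatever the dimension $n$ and the dependence among coordinates. ◆

The best accuracy for a particular law cannot be read off from entropies. Addition modulo $2^b$ and bitwise XOR on $b$ bits give the same entropy to every subset of modalities. The first admits accuracy $3/4$ (Appendix A.3), while the second behaves very differently.

**Proposition 3.4 (Bitwise XOR).** *Let $x_1,x_2$ be independent and uniform on $\{0,1\}^b$, and let $z=x_1\oplus x_2$. Then $\sup_s\mathsf{Acc}(\mu,s)\to0$ as $b\to\infty$.*

*Proof.* See Appendix A.3. ∎

## 4 Retrieval $m>3$

With more modalities, modular addition remains optimal to leading order. The reason is that only boundedly many targets can be retrieved well.

**Theorem 4.1 (Cube-Section Ceiling).** *For every $m\ge3$, $d\in\mathbb N$ and $\epsilon>0$ there is $K=K(m,d,\epsilon)$ such that, for every purely synergistic $\mu$, every score $s$ of latent dimension $d$, and every $N$,*
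$$\mathsf{Acc}(\mu,s)\le c_{m-1}+\epsilon+Kp_{\max},\qquad\mathsf{Acc}_N(\mu,s)\le c_{m-1}+\epsilon+K/N.$$
*Consequently, let $A_m$ be the supremum of $\mathsf{Acc}(\mu,s)$ over purely synergistic laws with non-atomic target and over scores of all finite latent dimensions. Then*
$$c_m\le A_m\le c_{m-1},\qquad A_m\sim\sqrt{\frac6{\pi m}}.$$

*Proof.* (Sketch; see Appendices A.4 and A.5.) Among many well-retrieved targets, two have almost the same distribution of successful queries in the quantile coordinates of every latent direction. Their score difference separates these two distributions by a monotone surface. In the limit both lie on an antichain, whose mass is bounded by a continuous Sperner inequality. ∎

**Remark 4.2 (Sharpness for Individual Targets).** The proof shows that, outside a null set, at most $K$ targets $z$ have recall $\mu(R_z\mid z)>c_{m-1}+\epsilon$. This threshold is exact for every $m$. In the continuous example of Proposition 2.5 the recall of $z$ is $\chi_1^{*(m-1)}(z)$, which tends to $c_{m-1}$ as $z\to0$. The same example has $\mathsf{Acc}_N\ge c_m$ for all $N$. ◆

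## 5 Conclusion and Future Work

On purely synergistic data, sum-of-pairs CLIP cannot improve on the independent model in KL divergence, yet it can retrieve far above chance. For continuous targets its best accuracy is exactly $3/4$ with three modalities, and asymptotically $\sqrt{6/(\pi m)}$ with $m$ modalities.

Three questions remain open. First, we expect $A_m=c_m$, but have proved this only for $m=3$. Second, our constant $K$ comes from compactness and depends on the latent dimension, whereas Theorem 3.1 has no such dependence. Third, Theorem 3.1 concerns the full gallery, and we do not know whether $3/4$ is also the limiting ceiling for sampled galleries.

## Appendix A. Technical Lemmas and Proofs

Subsections A.1–A.3 treat three modalities. Subsections A.4 and A.5 prove Theorem 4.1 and are independent of the first three.

### A.1 A Comparison Principle for Transport with an Outside Option

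Let $\mathcal Y$ and $T$ be compact metric spaces, and let $f\in C(\mathcal Y\times T)$. Let $q$ be a probability measure of full support on $\mathcal Y$, and let $p$ be a measure on $T$ of mass $t\in(0,1)$. Fix $\epsilon>0$ and put
$$\ell(r)=\epsilon\log(1+e^{r/\epsilon}),\qquad\sigma=\ell'.$$
Then $\ell$ is increasing and strictly convex, $\ell(r)\ge r_+$, and $\sigma(r)+\sigma(-r)=1$. For $\psi\in C(T)$ and $b\in C(\mathcal Y)$ define
$$\psi^*(y)=\max_{w\in T}\{\psi(w)+f(y,w)\},\qquad J_b(\psi)=\int\ell(\psi^*-b)\,dq-\int_T\psi\,dp.$$
One may think of $y$ as a buyer, of $\psi(w)$ as a subsidy on item $w$, and of $b(y)$ as the value of an outside option.

**Lemma A.1 (Comparison Principle).**

1. *$J_b$ has a minimizer $\psi$, and $v_b:=\psi^*$ is the same for all minimizers. The function $\beta_b:=\sigma(v_b-b)$ satisfies $\int\beta_b\,dq=t$.*
2. *We have $v_{b+c}=v_b+c$ for constants $c$, and $b\le b'$ implies $v_b\le v_{b'}$. Hence $\|v_b-v_{b'}\|_\infty\le\|b-b'\|_\infty$.*
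3. *For every minimizer $\psi$ and every $a\in C(T)$,*
$$\int_{\{v_b>a^*\}}\beta_b\,dq\le p\{w\in T:\psi(w)>a(w)\}.$$

*Proof.* *(1) Existence and Uniqueness.* Put $\tilde\psi(w)=\min_y\{\psi^*(y)-f(y,w)\}$. Then $\tilde\psi\ge\psi$ and $\tilde\psi^*=\psi^*$, so $J_b(\tilde\psi)\le J_b(\psi)$. Functions of this form are equicontinuous and have oscillation at most $2\|f\|_\infty$. With $c=\max\psi$ we also have
$$J_b(\psi)\ge c_+-tc-\|f\|_\infty-\|b\|_\infty,$$
which tends to infinity with $|c|$. The Arzelà–Ascoli theorem therefore gives a minimizer.

The map $\psi\mapsto\psi^*(y)$ is convex, and $\ell$ is increasing and strictly convex. Evaluating $J_b$ at the midpoint of two minimizers shows that their transforms agree $q$-almost everywhere. By continuity they agree everywhere. Differentiating $J_b(\psi+c)$ at $c=0$ gives $\int\beta_b\,dq=t$.

*(2) Monotonicity.* The first claim follows from $J_{b+c}(\psi+c)=J_b(\psi)-tc$. Now let $b\le b'$, with minimizers $\psi,\psi'$ and transforms $v,v'$. Then $(\psi\vee\psi')^*=v\vee v'$ and $(\psi\wedge\psi')^*\le v\wedge v'$. Pointwise,
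$$\ell\bigl((v\wedge v')-b\bigr)+\ell\bigl((v\vee v')-b'\bigr)\le\ell(v-b)+\ell(v'-b').$$
This is an equality where $v\le v'$. Where $v>v'$ it reads $\ell(v-b')-\ell(v'-b')\le\ell(v-b)-\ell(v'-b)$, which holds by convexity. Thus
$$J_b(\psi\wedge\psi')+J_{b'}(\psi\vee\psi')\le J_b(\psi)+J_{b'}(\psi').$$
It follows that $\psi\vee\psi'$ minimizes $J_{b'}$. By (1), $v\vee v'=v'$.

*(3) Lowering Subsidies.* For $\eta>0$ let $\psi_\eta=(\psi-\eta)\vee(\psi\wedge a)$ and $\theta_\eta=\eta\wedge(v_b-a^*)_+$. Then
$$0\le\psi-\psi_\eta\le\eta\,\mathbb 1_{\{\psi>a\}},\qquad\psi_\eta^*\le(v_b-\eta)\vee(v_b\wedge a^*)=v_b-\theta_\eta.$$
Since $J_b(\psi)\le J_b(\psi_\eta)$,
$$\int\bigl[\ell(v_b-b)-\ell(v_b-b-\theta_\eta)\bigr]\,dq\le\eta\,p\{\psi>a\}.$$
Divide by $\eta$ and let $\eta\downarrow0$. Dominated convergence applies because $\ell$ is $1$-Lipschitz. ∎

### A.2 Proof of Theorem 3.1

In this subsection the modalities are $(x,y,z)$, the score is $f_1(x,z)+f_2(y,z)$, and $q=\mu_2$. We may replace $\mathcal X_2$ by the support $\mathcal Y$ of $q$.

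*(1) Reduction to Compact Sets.* For $i=1,2$ and Borel $B\subseteq\mathcal X_3$, let $\delta_{i3}(B)$ be the mass that the positive part of $\mu_{i3}-\mu_i\otimes p$ gives to $\mathcal X_i\times B$. This is a measure in $B$ with total mass $\delta_{i3}$. We will show that, for disjoint compact sets $S,T\subseteq\mathcal X_3$ with $\alpha=p(S)>0$ and $t=p(T)>0$,
$$\mathsf{Acc}(\mu,s)\le1-\alpha t+\delta_{12}+\delta_{13}(T)+\delta_{23}(S).\tag{A.1}$$
Exchanging $S$ and $T$ and averaging gives the bound $1-\alpha t+\delta_{12}+\frac12(\delta_{13}+\delta_{23})$. Approximating a Borel set and its complement from inside by compact sets then gives (Ceiling), which is trivial when $p(S)\in\{0,1\}$.

For the final assertion of the theorem, order the atoms of $p$ by decreasing mass. Let $S$ contain every other atom and half of the non-atomic mass. Then $|2p(S)-1|\le p_{\max}$, so $p(S)(1-p(S))\ge(1-p_{\max}^2)/4$.

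*(2) A Function Omitting $x$.* Apply Lemma A.1 with $f=f_2$ and the restriction of $p$ to $T$. Define
$$e(y,z)=1-\beta_{f_2(\cdot,z)}(y)\quad(z\in S),\qquad e(y,z)=0\quad(z\notin S).$$
This function takes values in $[0,1]$, and it is continuous on $\mathcal Y\times S$ by Lemma A.1(2). By Lemma A.1(1) its integral against $q\otimes p$ is $\alpha(1-t)$. Hence
$$\int e\,d\mu_{23}\le\alpha(1-t)+\delta_{23}(S).\tag{A.2}$$

*(3) Functions Omitting $z$ and $y$.* Fix $x$ and put
$$a=f_1(x,\cdot)|_T,\qquad b(y)=\max_{z\in S}s(x,y,z).$$
Note that $a^*(y)=\max_{w\in T}s(x,y,w)$. Choose a minimizer $\psi$ of $J_b$, and set $D=\{v_b>a^*\}\subseteq\mathcal Y$ and $U=\{\psi>a\}\subseteq T$. Lemma A.1(3) says that
$$\int\beta_b\mathbb 1_D\,dq+p(T\setminus U)\le t.\tag{A.3}$$

*(4) Covering the Successes.* Let $\gamma(x,y)=|b(y)-a^*(y)|$, which is continuous and does not depend on $\epsilon$. Put $r_\epsilon=\sigma(-\gamma)\mathbb 1_{\{\gamma>0\}}$. We claim that, if $z\in S\cup T$ and $(x,y)\in R_z$, then
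$$1\le e(y,z)+\beta_b(y)\mathbb 1_D(y)+\mathbb 1_{T\setminus U}(z)+r_\epsilon(x,y).\tag{A.4}$$
This is immediate for $z\in T\setminus U$.

Suppose that $z\in U$. Since $z$ is the unique maximizer,
$$v_b(y)\ge\psi(z)+f_2(y,z)>a(z)+f_2(y,z)=a^*(y)>b(y).$$
Therefore $y\in D$ and $\beta_b(y)\ge\sigma(\gamma)=1-r_\epsilon$.

Suppose that $z\in S$, and let $b_z=f_1(x,z)+f_2(\cdot,z)$. Then $b_z\le b$ everywhere, while $b_z(y)=b(y)>a^*(y)$ at the given $y$. Lemma A.1(2) yields
$$1-e(y,z)=\sigma\bigl(v_{b_z}(y)-b_z(y)\bigr)\le\sigma\bigl(v_b(y)-b(y)\bigr)=\beta_b(y).$$
If $y\in D$, this proves (A.4). If $y\notin D$, then $\beta_b(y)\le\sigma(a^*(y)-b(y))=r_\epsilon$, and (A.4) follows again.

*(5) Integration.* Integrate (A.4) against the conditional law of $(y,z)$ given $x$. By (A.3), the conditional probability of success is at most
$$\mathbb E\bigl[\mathbb 1_{\{z\notin S\cup T\}}+e+r_\epsilon\mid x\bigr]+t+\mathsf{TV}(\mu_{y\mid x},q)+(\mu_{z\mid x}-p)_+(T).$$
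This expression no longer involves $\psi$, so no measurable selection is needed. Its last two terms have $\mu_1$-means $\delta_{12}$ and $\delta_{13}(T)$. Using (A.2), we obtain
$$\mathsf{Acc}(\mu,s)\le(1-\alpha-t)+\alpha(1-t)+t+\delta_{12}+\delta_{13}(T)+\delta_{23}(S)+\int r_\epsilon\,d\mu_{12}.$$
The first three terms sum to $1-\alpha t$. As $\epsilon\downarrow0$, the functions $r_\epsilon\in[0,1]$ tend to zero pointwise. This proves (A.1). ∎

### A.3 Examples for $m=3$

**Proof of Theorem 3.2.** The two inequalities follow from Proposition 2.5 and Theorem 3.1. So do the cases of a non-atomic target and of a set with probability $\frac12$.

*(1) Uniform Labels.* Let $x,y$ be independent and uniform on $\{0,\dots,n-1\}$, and put $h=\lfloor3(n-1)/2\rfloor$. Define $z$ in the same set by $x+y+z\equiv h\pmod n$. This law is pairwise independent. The score
$$s(x,y,z)=(x+y-h)^2-(x+y+z-h)^2=-2z(x+y-h)-z^2$$
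is additive, and it succeeds whenever $0\le h-x-y\le n-1$. The number of remaining pairs is
$$\binom{h-n+2}2+\binom{2n-1-h}2=\lfloor n^2/4\rfloor.$$
This matches the upper bound with $|S|=\lfloor n/2\rfloor$.

*(2) Two Labels.* Let label $1$ have probability $\rho\le\frac12$, and let $x,y$ be independent Bernoulli$(\rho)$ variables. Set $z=1$ if $x=y=1$, and $z=0$ if $x\ne y$. If $x=y=0$, draw $z$ from Bernoulli$(\rho/(1-\rho))$. Then $\mathbb P(z=1\mid x)=\mathbb P(z=1\mid y)=\rho$. The score $z(x+y-\frac32)$ fails with probability $\rho(1-\rho)$.

*(3) Dependent Data.* Take the example of Proposition 2.5 with two equally likely labels. With probability $\eta$, independently, replace the label by the prediction of the score, which is determined by the sign of $x+y$. The accuracy becomes at least $\frac34+\frac\eta4$. Also $\delta_{12}=0$ and $\delta_{13}=\delta_{23}=\eta\,\mathbb E|x|=\eta/4$. Thus (Ceiling) is an equality. ∎

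**Proof of Proposition 3.4.** Regard a query $(x,y)$ as a word of length $b$ over the four-letter alphabet $\{0,1\}^2$. The density Hales–Jewett theorem (Furstenberg and Katznelson, 1991) states that, for each $\eta>0$ and all large $b$, every set of words of density at least $\eta$ contains a combinatorial line. Here such a line has the form
$$(x,y),\quad(x\oplus u,y\oplus u),\quad(x\oplus u,y),\quad(x,y\oplus u),\qquad u\neq0.$$
The first two queries have target $z=x\oplus y$, and the last two have target $z\oplus u$. The function $s(\cdot,\cdot,z)-s(\cdot,\cdot,z\oplus u)$ is additive, so its sum over the first two queries equals its sum over the last two. If all four were successes, the first sum would be positive and the second negative. The successes therefore have density below $\eta$. ∎

### A.4 A Continuous Sperner Inequality

Call a finite Borel measure on a box in $\mathbb R^k$ *admissible* if each of its $(k-1)$-dimensional coordinate marginals is dominated by Lebesgue measure. Let $O=\{(u,u'):u_i<u_i'\text{ for all }i\}$.

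**Lemma A.2 (Mass of an Antichain).** *Let $k\ge2$. If $\lambda$ is admissible on $[0,1]^k$ and $(\lambda\otimes\lambda)(O)=0$, then $\lambda$ has mass at most $c_k$.*

*Proof.* *(1) Reduction to an Antichain.* Since $O$ is open, no pair of points of $F=\operatorname{supp}\lambda$ lies in $O$. Thus $F\subseteq\partial G$, where $G=F+(0,\infty)^k$. Every line parallel to $(1,\dots,1)$ meets $\partial G$ at most once, so $\partial G$ is Lebesgue null.

Remove from $F$ all points on an axis-parallel line that meets $\partial G$ in positive length. By Fubini's theorem and admissibility, this removes a Borel $\lambda$-null set. The sets $G$ and $\overline G$ are both increasing. So if $u\le u'$ are distinct points of $\partial G$, the whole box $[u,u']$ lies in $\partial G$, and $u$ has been removed. Hence $\lambda$ is concentrated on a Borel antichain for the coordinatewise order.

*(2) Induction over Boxes.* We show that an admissible measure on $\prod_i[0,L_i]$, concentrated on a Borel antichain, has mass at most $(\chi_{L_1}*\dots*\chi_{L_k})(0)$. For $k=2$ this number is $L_1\wedge L_2$, and the bound follows from admissibility.

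For $k\ge3$ use the coordinates
$$r=u_2\wedge(L_1-u_1),\qquad h=u_1+u_2-r.$$
The map $(u_1,u_2)\mapsto(r,h)$ is a piecewise affine, area-preserving bijection onto the region $0\le r\le L_1\wedge L_2$, $0\le h\le L_1+L_2-2r$. Each level set of $r$ is a chain, ordered by $h$.

It follows that $u\mapsto(r,u_3,\dots,u_k)$ is injective on the antichain. Where $r=u_2$, this map is the projection omitting $u_1$. Elsewhere it is the projection omitting $u_2$, followed by a reflection. The two parts have disjoint images, which are Borel by injectivity. The image measure of each part is dominated by Lebesgue measure, and therefore so is the image of the whole measure.

In the new coordinates, the marginal omitting $h$ is thus dominated by Lebesgue measure. The marginals omitting $u_3,\dots,u_k$ are dominated too, because the change of coordinates preserves area. Disintegrate the measure as $\int\lambda_r\,dr$. For almost every $r$, the measure $\lambda_r$ is admissible on $[0,L_1+L_2-2r]\times\prod_{i\ge3}[0,L_i]$ and is concentrated on an antichain. Apply the induction hypothesis to $\lambda_r$ and integrate, using
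$$\int_0^{L_1\wedge L_2}\chi_{L_1+L_2-2r}(w)\,dr=L_1\wedge L_2\wedge\Bigl(\tfrac{L_1+L_2}2-|w|\Bigr)_+=(\chi_{L_1}*\chi_{L_2})(w).\qquad∎$$

### A.5 Proof of Theorem 4.1

Call a law $\nu$ of the query *balanced* if $\nu_{-i}=\bigotimes_{j\le k,\,j\ne i}\mu_j$ for every $i\le k$. If $\mu$ is purely synergistic, the conditional law $\nu_z$ of $x$ given $z$ is balanced for $p$-almost every $z$.

We use the following theorem of Dudley (1978). For every probability measure $P$, a class of measurable sets of VC dimension at most $d$ has an $\eta$-net in the pseudometric $P(B\triangle B')$ whose size is bounded in terms of $d$ and $\eta$ alone.

**Lemma A.3 (Few Targets Have High Recall).** *For $k\ge2$, $d\in\mathbb N$ and $\epsilon>0$ there is $K$ with the following property. Take any query marginals, any score of latent dimension $d$, any targets $z_1,\dots,z_N$ and any balanced laws $\nu_1,\dots,\nu_N$. Put*
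$$W_j=\{x:s(x,z_j)>s(x,z_l)\text{ for all }l\ne j\}.$$
*Then $\nu_j(W_j)>c_k+\epsilon$ for at most $K$ indices $j$.*

*Proof.* *(1) Quantile Coordinates.* Attach to each $x_i$ an independent uniform variable $\xi_i\in[0,1]$. For $v\in\mathbb R^d$ write $g_i^v=\langle g_i,v\rangle$, and define
$$u_i^v(x_i,\xi_i)=\mu_i\{g_i^v<g_i^v(x_i)\}+\xi_i\,\mu_i\{g_i^v=g_i^v(x_i)\}.$$
When $x_i\sim\mu_i$, this variable is uniform on $[0,1]$. Moreover $g_i^v(x_i)=Q_i^v(u_i^v)$ almost surely, where $Q_i^v$ is the nondecreasing quantile function of $g_i^v$.

Let $(x_i',\xi_i')$ be an independent copy of $(x_i,\xi_i)$. Then $u_i^v$ is the conditional probability that $(g_i^v(x_i'),\xi_i')$ precedes $(g_i^v(x_i),\xi_i)$ lexicographically. This event depends on $v$ only through the sign of $\langle\Delta_i,v\rangle$, where $\Delta_i=g_i(x_i)-g_i(x_i')$ has a symmetric law. With $H_v=\{\langle\cdot,v\rangle>0\}$ we get
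$$\mathbb E|u_i^v-u_i^{v'}|\le2\,\mathbb P(\Delta_i\in H_v\triangle H_{v'}).$$
The sets $H_v$ have VC dimension $d$. Apply Dudley's theorem to the average of the laws of the $\Delta_i$. For each $\eta>0$ this gives a set $\mathcal V$ of at most $M=M(k,d,\eta)$ vectors such that every $v$ has some $v'\in\mathcal V$ with
$$\sum_i\mathbb E|u_i^v-u_i^{v'}|\le\eta.\tag{A.5}$$

*(2) Two Similar Targets.* Define a sub-probability measure on $[0,1]^k$ by
$$\lambda_j^v(B)=\mathbb P_{x\sim\nu_j}\bigl(x\in W_j,\ (u_1^v,\dots,u_k^v)\in B\bigr).$$
It has mass $\nu_j(W_j)$, and it is admissible because $\nu_j$ is balanced.

Let $d_{\mathsf{BL}}$ be the bounded Lipschitz distance associated with the $\ell^1$ metric. It metrizes weak convergence on the compact space of sub-probability measures on $[0,1]^k$. Every $\nu_j$ has one-dimensional marginals $\mu_i$. So (A.5) gives $d_{\mathsf{BL}}(\lambda_j^v,\lambda_j^{v'})\le\eta$ for all $j$ simultaneously.

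Partition this compact space into $L=L(k,\eta)$ sets of diameter at most $\eta$. Suppose that more than $L^M$ indices satisfy $\nu_j(W_j)>c_k+\epsilon$. By the pigeonhole principle, two of them, $j\ne l$, satisfy $d_{\mathsf{BL}}(\lambda_j^{v'},\lambda_l^{v'})\le\eta$ for all $v'\in\mathcal V$. Take $v=g_m(z_j)-g_m(z_l)$, and put $\lambda^+=\lambda_j^v$ and $\lambda^-=\lambda_l^v$. Then $d_{\mathsf{BL}}(\lambda^+,\lambda^-)\le3\eta$.

The nondecreasing function $\sum_iQ_i^v(u_i)$ represents $s(x,z_j)-s(x,z_l)$. It is positive $\lambda^+$-almost everywhere and negative $\lambda^-$-almost everywhere. Hence $(\lambda^+\otimes\lambda^-)(O)=0$.

*(3) Passage to the Limit.* If no $K$ exists, step (2) produces such a pair $\lambda^\pm$ for every $\eta>0$. Along a sequence $\eta\downarrow0$, both measures converge weakly to the same $\lambda$. This limit is admissible and has mass at least $c_k+\epsilon$. Since $O$ is open, $(\lambda\otimes\lambda)(O)=0$. This contradicts Lemma A.2. ∎

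**Proof of Theorem 4.1.** Restricting the gallery only enlarges the success regions. So Lemma A.3, applied to any $K+1$ distinct targets, shows that at most $K$ targets with balanced $\nu_z$ have $\nu_z(R_z)>c_{m-1}+\epsilon$. These targets have total probability at most $Kp_{\max}$. Integrating $\nu_z(R_z)$ against $p$ gives the first bound.

For the second, draw $z_1,\dots,z_N$ independently from $p$. By symmetry and Lemma A.3,
$$\mathsf{Acc}_N(\mu,s)=\mathbb E\Bigl[\frac1N\sum_{j=1}^N\nu_{z_j}(W_j)\Bigr]\le c_{m-1}+\epsilon+\frac KN.$$

If $p$ is non-atomic, then $p_{\max}=0$. Letting $\epsilon\downarrow0$ gives $\mathsf{Acc}(\mu,s)\le c_{m-1}$ in every latent dimension. Proposition 2.5 gives $A_m\ge c_m$, and both bounds are asymptotic to $\sqrt{6/(\pi m)}$. ∎
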